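# SHARP TRANSFER OF QUADRATIC RISK BOUNDS TO REFLECTED NORMAL LOSS FOR A NORMAL MEAN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the mean matrix Θ of a $p\times m$ normal matrix with known covariance matrix $V\otimes I_m$ under the reflected normal loss $k[1-e^{-\operatorname{tr}((\delta-\Theta)'\Gamma^{-1}(\delta-\Theta))}]$. For every estimator δ we find an estimator $\delta^*$ whose risk under this loss is bounded, at every Θ, by an explicit exponential function of a weighted quadratic risk of δ. The quadratic risk may be computed under any member of a family of covariance matrices. The family contains the reduced covariance matrix required by earlier results, and it also contains $V$ itself. The weight matrices that we obtain cannot be increased when $m$ is large. Under regularity conditions, $\delta^*$ is given by an ordinary differential equation. The results extend to a balanced form of the loss.

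**2010 AMS Mathematics Subject Classification:** Primary 62C20; Secondary 62C15.

**Key words and phrases:** Balanced loss, heat flow, mean matrix, minimax estimation, reflected normal loss.

## 1. INTRODUCTION

Suppose that $X\sim N_{p\times m}(\Theta,V\otimes I_m)$, where $V$ is known and positive definite. Write $\langle a,b\rangle=\operatorname{tr}(a'b)$ and $\|a\|_Q^2=\langle a,Qa\rangle$. We study estimation of Θ under the loss functions

$$k\big[1-\exp\{-\|\delta-\Theta\|_{\Gamma^{-1}}^2\}\big] \tag{1.1}$$

and

$$k\big[1-\exp\{-\omega\|\delta-X\|_{\Gamma^{-1}}^2-(1-\omega)\|\delta-\Theta\|_{\Gamma^{-1}}^2\}\big], \tag{1.2}$$

where $k>0$, $0\le\omega<1$, and Γ is a known positive definite matrix. The first is the matrix form of Spiring's [14] reflected normal loss. The second has Zellner's [16] balanced loss in the exponent.

The risk under (1.1) is $k[1-G(\delta;\Theta)]$, where

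$$G(\delta;\Theta)=E_\Theta\exp\{-\|\delta(X)-\Theta\|_{\Gamma^{-1}}^2\}.$$

We call $G$ the *gain*. The estimator $X$ is minimax ([17], Lemma 3.1) and has constant gain $G_0=|I_p+2V\Gamma^{-1}|^{-m/2}$. For positive definite $Q$ and $W$, let

$$\Delta_{Q,W}(\delta;\Theta)=m\operatorname{tr}(QW)-E_{\Theta,W}\|\delta(X)-\Theta\|_Q^2\in[-\infty,\infty),$$

where $E_{\Theta,W}$ refers to $N_{p\times m}(\Theta,W\otimes I_m)$. This is the reduction in quadratic risk achieved by δ.

Much is known about Δ; see Efron and Morris [2], Stein [15], Ghosh and Shieh [4], and Matsuda and Strawderman [9]. Zinodiny, Rezaei and Nadarajah [17] carried such results over to (1.1). Their Theorems 3.1 and 3.3 rest on the inequality

$$G(\delta;\Theta)\ge G_0\big[1+\Delta_{\Gamma^{-1},C}(\delta;\Theta)\big],\qquad C=(V^{-1}+2\Gamma^{-1})^{-1}. \tag{1.3}$$

The corresponding dominance result for vectors is Lemma 3.2 of Kubokawa, Marchand and Strawderman [6]. Marchand and Strawderman [8] used the same tangent line argument for losses that include the vector case of (1.2). Inequality (1.3) needs the quadratic risk under the reduced covariance matrix $C$, which tends to zero with Γ. This forces the shrinkage to be damped. For Baranchik estimators of a vector and Γ proportional to $V$, Ghosh, Mergel and Datta [3] showed that domination holds without damping. We know of no such result for arbitrary estimators.

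Say that $(Q,W)$ has the *transfer property* if for every estimator δ there is an estimator $\delta^*$ with

$$G(\delta^*;\Theta)\ge G_0\exp\{\Delta_{Q,W}(\delta;\Theta)\}\quad\text{for all }\Theta. \tag{1.4}$$

For $0\le\lambda\le1$, put

$$T=V-C,\qquad W_\lambda=C+2\lambda T,\qquad K_\lambda=\tfrac12\big[T-(1-\lambda)^2TV^{-1}T\big],\qquad Q_\lambda=W_\lambda^{-1}K_\lambda W_\lambda^{-1}.$$

Our main result is that $(Q_\lambda,W_\lambda)$ has the transfer property for all $p$, $m$, $V$, Γ and λ, and that $Q_\lambda$ cannot be increased when $m$ is large. The case $\lambda=0$ is the pair $(\Gamma^{-1},C)$ of (1.3). The case $\lambda=1/2$ concerns the model actually observed:

$$W_{1/2}=V,\qquad Q_{1/2}=(\Gamma+2V)^{-1}-\tfrac12(\Gamma+2V)^{-1}V(\Gamma+2V)^{-1}.$$

For $V=I_p$ and $\Gamma=\gamma I_p$, this weight is $1+3/(2\gamma)$ times the one that follows from (1.3) by averaging over added noise. In general $\delta^*$ must differ from δ (Example 2.1).

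Section 2 proves the transfer property, and Section 3 proves that the weights are sharp. Section 4 treats the loss function (1.2). Section 5 compares the bounds.

## 2. IMPROVED ESTIMATION OF THE MEAN MATRIX UNDER THE LOSS FUNCTION (1.1)

The problem is preserved by $X\mapsto BX$ with $B$ nonsingular. Each of $V,\Gamma,C,T,W,K_\lambda$ is then multiplied by $B$ on the left and by $B'$ on the right, and $Q^{-1}$ changes in the same way. In the proofs and in the construction below we therefore use the *canonical form*

$$V=I,\qquad A=2\Gamma^{-1}\text{ diagonal},\qquad C=(I+A)^{-1},\qquad T=I-C=AC,\qquad G_0=|C|^{m/2}.$$

Matrix inequalities refer to the Löwner order, and φ is the standard normal density on $\mathbb R^{p\times m}$. For a prior π, let

$$U_\pi(x,d)=\int\phi(x-\Theta)e^{-\|d-\Theta\|_A^2/2}\,d\pi(\Theta),\qquad \mathcal B(\pi)=\int\max_dU_\pi(x,d)\,dx.$$

Thus $\mathcal B(\pi)$ is the largest Bayes gain, even among randomized rules.

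Lemma 2.1 is a variant of Wald's complete class theorem. We prove it because the loss is not convex and we want nonrandomized estimators.

**LEMMA 2.1.** *Let $f:\mathbb R^{p\times m}\to[0,\infty)$ satisfy $\int f\,d\pi\le\mathcal B(\pi)$ for every finitely supported prior π. Then some nonrandomized admissible estimator has gain at least $f$ everywhere.*

*Proof.* Call a set $\mathcal M$ of pairs $(x,z)$ monotone if $\langle x-\tilde x,z-\tilde z\rangle\ge0$ for any two of its members. If $\mathcal M$ is closed and monotone, its section at $x$ has at most one point for almost every $x$. Indeed, along a line parallel to a coordinate axis, the intervals spanned by that coordinate of the sections have disjoint interiors. All but countably many are therefore degenerate, and Fubini's theorem applies. Define a Borel estimator by $\delta_{\mathcal M}(x)=z-A^{-1}x$ if the section is $\{z\}$, and $\delta_{\mathcal M}(x)=x$ otherwise.

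Let π be finitely supported. With $z=d+A^{-1}x$, expansion of the squares shows that $\log U_\pi(x,d)$ equals $\langle x,z\rangle$ plus a function of $x$ plus a function of $z$. Hence the pairs $(x,z)$ for which $d$ maximizes $U_\pi(x,\cdot)$ form a closed monotone set $\mathcal M_\pi$ with nonempty sections. So the Bayes estimator $\delta_\pi=\delta_{\mathcal M_\pi}$ is unique almost everywhere.

Fix $\Theta_1,\dots,\Theta_j$. Let π minimize the continuous function $\mathcal B(\pi)-\int f\,d\pi$ over priors on these points, and let $\mu\ge0$ be the minimum. Let $\pi_\varepsilon$ be the mixture of π and the point mass at $\Theta_i$, with weights $1-\varepsilon$ and ε. Then

$$\mu\le\mathcal B(\pi_\varepsilon)-\int f\,d\pi_\varepsilon\le(1-\varepsilon)\mu+\varepsilon\big[G(\delta_{\pi_\varepsilon};\Theta_i)-f(\Theta_i)\big],$$

so $G(\delta_{\pi_\varepsilon};\Theta_i)\ge f(\Theta_i)$. As $\varepsilon\to0$ along a sequence, uniqueness of the maximizer gives $\delta_{\pi_\varepsilon}\to\delta_\pi$ almost everywhere. Thus $G(\delta_\pi;\Theta_i)\ge f(\Theta_i)$ for all $i\le j$.

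Now choose a sequence $(\Theta_i,f(\Theta_i))$ that is dense in the graph of $f$, and let $\pi_j$ be the prior just obtained for its first $j$ points. A subsequence of $\mathcal M_{\pi_j}$ converges in the Painlevé–Kuratowski sense to a closed, possibly empty, set $\mathcal M$ ([13], Theorem 4.18). This set is monotone. Along the subsequence, for almost every $x$, every finite cluster point of $\delta_{\pi_j}(x)$ equals $\delta_{\mathcal M}(x)$. Since $e^{-\|d-\Theta\|_A^2/2}$ is bounded and vanishes as $d\to\infty$, the reverse Fatou lemma gives $G(\delta_{\mathcal M};\Theta_i)\ge f(\Theta_i)$ for every $i$. The gain is continuous in Θ, so the inequality holds everywhere.

For admissibility, first replace $f$ by a maximal function above it that satisfies the hypothesis. One exists by Zorn's lemma, since all such functions are bounded by one and the hypothesis involves only finite sums. Every gain function satisfies the hypothesis, so by maximality no rule dominates the resulting estimator. ∎

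We now construct $\delta^*$. We move the observation along a deterministic flow that accompanies the heat equation. Flows of this kind were used by Otto and Villani [12] and by Kim and Milman [5] for other purposes. Here the velocity is built from the estimator and its risk.

Fix $\lambda\in[0,1]$ and $W\ge W_\lambda$, and write $\delta(x)=x+Wh(x)$. Assume one of the following:

(a) $h$ and its derivatives up to order three are bounded and continuous;

(b) $W>W_\lambda$, and $E_{\Theta,W}\|\delta(X)-\Theta\|^2$ is bounded in Θ.

Let $P_\Sigma$ denote convolution with $N_{p\times m}(0,\Sigma\otimes I_m)$. For $H\ge0$, put

$$q(H,\Sigma)=-2\operatorname{div}(HP_\Sigma h)-P_\Sigma\|h\|_H^2 .$$

This function on $\mathbb R^{p\times m}$ is linear in $H$. The semigroup property and Jensen's inequality give

$$P_{\Sigma'}q(H,\Sigma)=q(H,\Sigma+\Sigma'),\qquad q(H,\Sigma)\le-2\operatorname{div}(HP_\Sigma h)-\|P_\Sigma h\|_H^2. \tag{2.1}$$

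Differentiating the normal density with respect to its mean gives Stein's identity in the form

$$\Delta_{Q,W}(\delta;\Theta)=q(WQW,W)(\Theta). \tag{2.2}$$

Define the nonnegative diagonal matrices

$$M=C+\lambda T,\qquad H=\tfrac\lambda2T(2I-M),\qquad H_0=\tfrac{1-\lambda}2CT.$$

Substituting $C=I-T$ shows that $H+H_0=K_\lambda$. For $0\le t\le1$, let

$$\Sigma_t=W-C-2\lambda tT,\qquad h_t=P_{\Sigma_t}h,\qquad F_t=(1-t)\,q(H,\Sigma_t),\qquad b_t=\nabla F_t-(2I-M)h_t.$$

The function $F_t(y)$ is continuously differentiable in $(t,y)$, and $b_t$ and its spatial derivative are bounded and jointly continuous. This is immediate under (a). Under (b), we have $0<W-W_\lambda\le\Sigma_t\le W-C$. So each derivative of the kernel of $P_{\Sigma_t}$ is bounded by a constant times the kernel of $P_W$, and $P_W\|h\|^2$ is bounded.

It follows that the equation

$$\dot y_t=\lambda Tb_t(y_t),\qquad y_0=y,$$

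defines a $C^1$ diffeomorphism $y\mapsto y_1$ of $\mathbb R^{p\times m}$. Given $x$, let $y$ be the point with $y_1=x$, and set

$$\delta^*(x)=y+(1-\lambda)Ch_0(y)-A^{-1}(x-y). \tag{2.3}$$

For $\lambda=0$ and $W=C$, this is δ itself.

**THEOREM 2.1.** *Under (a) or (b), the estimator (2.3) satisfies (1.4) with $Q=W^{-1}K_\lambda W^{-1}$.*

*Proof.* Let $J(y)$ be the Jacobian determinant of $y\mapsto y_1$. Liouville's formula gives

$$\log J(y)=\int_0^1\operatorname{div}(\lambda Tb_t)(y_t)\,dt.$$

We first bound it from below. By the heat equation and (2.1),

$$\partial_tF_t+\lambda\operatorname{div}(T\nabla F_t)=-q(H,\Sigma_t)\ge2\operatorname{div}(Hh_t)+\|h_t\|_H^2.$$

Also, $\lambda Tb_t=\lambda T\nabla F_t-2Hh_t$ and $\nabla F_t=b_t+(2I-M)h_t$. Along a trajectory we therefore have

$$\begin{aligned}
\frac d{dt}F_t(y_t)+\operatorname{div}(\lambda Tb_t)-\frac\lambda2\|b_t\|_{TM}^2
&\ge\|h_t\|_H^2+\lambda\langle\nabla F_t,Tb_t\rangle-\frac\lambda2\|b_t\|_{TM}^2\\
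&=\|h_t\|_H^2+2\langle h_t,Hb_t\rangle+\|b_t\|_H^2\ \ge0.
\end{aligned}$$

Put $\bar b(y)=\int_0^1b_t(y_t)\,dt$. Integrating in $t$, and using $F_1=0$ and convexity of the squared norm, we obtain

$$\log J(y)-\frac\lambda2\|\bar b(y)\|_{TM}^2\ge F_0(y)=q(H,W-C)(y). \tag{2.4}$$

Next, write

$$u=y_1-y=\lambda T\bar b,\qquad e=\delta^*(y_1)-y=C\big[(1-\lambda)h_0-\lambda\bar b\big].$$

Then $u+Ae=(1-\lambda)Th_0$. Since $CAC=CT$, convexity gives

$$\begin{aligned}
\tfrac12\|u\|^2+\tfrac12\|e\|_A^2&\le\tfrac{\lambda^2}2\|\bar b\|_{T^2}^2+\tfrac{1-\lambda}2\|h_0\|_{CT}^2+\tfrac\lambda2\|\bar b\|_{CT}^2\\
&=\|h_0\|_{H_0}^2+\tfrac\lambda2\|\bar b\|_{TM}^2.
\end{aligned} \tag{2.5}$$

Let $Y\sim N_{p\times m}(\Theta,C\otimes I_m)$. Substitute $x=y_1$ in the integral that defines the gain, and recall that $C^{-1}=I+A$. This yields

$$\frac{G(\delta^*;\Theta)}{G_0}=E\exp\Big\{\log J-\langle Y-\Theta,u+Ae\rangle-\tfrac12\|u\|^2-\tfrac12\|e\|_A^2\Big\},$$

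with all functions evaluated at $Y$. By Stein's identity,

$$E\langle Y-\Theta,u+Ae\rangle=2E\operatorname{div}(H_0h_0).$$

Jensen's inequality, together with (2.4), (2.5) and (2.1), now gives

$$\begin{aligned}
\log\frac{G(\delta^*;\Theta)}{G_0}&\ge E\big[q(H,W-C)-2\operatorname{div}(H_0h_0)-\|h_0\|_{H_0}^2\big]\\
&\ge E\,q(H+H_0,W-C)(Y)=q(K_\lambda,W)(\Theta).
\end{aligned}$$

The result follows from (2.2). ∎

Lemma 2.1 lets us remove all conditions on δ.

**THEOREM 2.2.** *Let $0\le\lambda\le1$, $W\ge W_\lambda$ and $Q=W^{-1}K_\lambda W^{-1}$. For every estimator δ there is a nonrandomized estimator $\delta^*$ that satisfies (1.4) and is admissible under the loss function (1.1).*

*Proof.* Put $f=G_0\exp\Delta_{Q,W}(\delta;\cdot)$ and $h(x)=W^{-1}(\delta(x)-x)$. Let π be finitely supported, and let $\Theta_1,\dots,\Theta_j$ be the points of its support at which $f>0$. Then $h$ is square integrable for the measure $\sum_iN_{p\times m}(\Theta_i,W\otimes I_m)$. Approximate it in that $L^2$ space by smooth functions with compact support. The corresponding estimators $\delta_n$ satisfy (a), and their quadratic risks converge to that of δ at each $\Theta_i$. By Theorem 2.1,

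$$\int f\,d\pi=\lim_n\sum_i\pi\{\Theta_i\}\,G_0e^{\Delta_{Q,W}(\delta_n;\Theta_i)}\le\limsup_n\int G(\delta_n^*;\Theta)\,d\pi\le\mathcal B(\pi).$$

Now apply Lemma 2.1. ∎

Theorem 2.2 applies, for instance, to singular value thresholding and to estimators that are minimax only on a restricted parameter set. For estimators that are minimax on the whole space, it has the following consequence.

**COROLLARY 2.1.** *Let $0\le\lambda\le1$.*

*(i) If δ is minimax (respectively, dominates $X$) under the quadratic loss with weight $Q_\lambda$ and covariance matrix $W_\lambda\otimes I_m$, then $\delta^*$ is minimax (respectively, dominates $X$) under (1.1).*

*(ii) If $m>p+1$, there is an admissible minimax estimator under (1.1) such that, for all Θ,*

$$G(\delta^*;\Theta)\ge G_0\exp\big\{(m-p-1)^2\operatorname{tr}\big[K_\lambda(\Theta\Theta'+mW_\lambda)^{-1}\big]\big\}. \tag{2.6}$$

*Proof.* In both problems $X$ is minimax with constant risk, so (i) follows from (1.4).

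For (ii), take the Efron–Morris estimator $\delta=X-(m-p-1)W_\lambda(XX')^{-1}X$. Equation (3) of [9], after a linear change of variables, gives

$$\Delta_{Q_\lambda,W_\lambda}(\delta;\Theta)=(m-p-1)^2\operatorname{tr}\big[K_\lambda E_{\Theta,W_\lambda}(XX')^{-1}\big].$$

Matrix inversion is operator convex, so $E_{\Theta,W_\lambda}(XX')^{-1}\ge(\Theta\Theta'+mW_\lambda)^{-1}$. ∎

**EXAMPLE 2.1.** When $W=V$, one cannot always take $\delta^*=\delta$. Let $V=I_p$, $\Gamma=\gamma I_p$ and $n=pm\ge3$. For $0\le\varepsilon\le1$, put

$$\delta^\varepsilon(x)=\max\Big\{\|x\|-\frac{n-2}{\|x\|},\ \varepsilon\Big\}\frac x{\|x\|}.$$

Then $\delta^0$ is the positive-part James–Stein estimator. It dominates the James–Stein estimator ([7], Chapter 5), so it reduces the squared error risk by at least $(n-2)^2/(n+\|\Theta\|^2)$. The risks of $\delta^\varepsilon$ and $\delta^0$ differ by at most $2\varepsilon(n+\|\Theta\|)\Pr_\Theta(\|X\|\le n)$. Hence $\delta^\varepsilon$ is minimax under squared error for some $\varepsilon>0$. However, for small γ,

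$$G(\delta^\varepsilon;0)\le e^{-\varepsilon^2/\gamma}<(1+2/\gamma)^{-n/2}=G_0.$$

Thus Theorems 3.1 and 3.3 of [17] must be read with covariance matrix $C$ in the quadratic problem, as in the proof given there.

## 3. SHARPNESS OF THE WEIGHT MATRICES UNDER THE LOSS FUNCTION (1.1)

Theorem 3.1 shows that $K_1$ is optimal in every dimension. Since $K_{1/2}\ge\frac34K_1$, it also shows that $K_{1/2}$ is always within a factor $3/4$ of the best possible.

**THEOREM 3.1.** *For any $p$ and $m$, if $(Q,W)$ has the transfer property, then $WQW\le K_1=T/2$.*

*Proof.* Let $\pi=N_{p\times m}(0,\Sigma\otimes I_m)$. The posterior distribution is normal with covariance matrix $[I-(\Sigma+I)^{-1}]\otimes I_m$, so

$$\mathcal B(\pi)=G_0\,|I-T(\Sigma+I)^{-1}|^{-m/2}. \tag{3.1}$$

For $\delta(x)=\Sigma(\Sigma+W)^{-1}x$ we have $\int\Delta_{Q,W}\,d\pi=m\operatorname{tr}[WQW(\Sigma+W)^{-1}]$. Integrating (1.4) and using Jensen's inequality, we get

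$$\operatorname{tr}[WQW(\Sigma+W)^{-1}]\le-\tfrac12\log|I-T(\Sigma+I)^{-1}|.$$

Take $\Sigma=(\varepsilon S)^{-1}$ with $S>0$, divide by ε, and let $\varepsilon\to0$. Then $\operatorname{tr}(WQWS)\le\frac12\operatorname{tr}(TS)$ for every $S>0$. ∎

Normal priors do not detect the term $(1-\lambda)^2TV^{-1}T$ in $K_\lambda$. It is nevertheless necessary, as we show with priors built from good codes. It is known that the minimum mean squared error of such codes changes abruptly at capacity; see Merhav, Guo and Shamai [11]. The exponential tilting used in the proof is also standard; see Merhav [10].

**THEOREM 3.2.** *Fix $p$, $V$, Γ and $\lambda\in[0,1]$. If $Q\ge Q_\lambda$ and $Q\ne Q_\lambda$, then $(Q,W_\lambda)$ fails to have the transfer property for all sufficiently large $m$.*

*Proof.* In canonical form, some diagonal entry of $Q$ exceeds that of $Q_\lambda$. We may suppose that it is the first. Denote the first diagonal entries of $A,C,T,W_\lambda,K_\lambda$ by $s,v,\tau,w,K$. Then

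$$v+\tau=1,\qquad \tau=sv,\qquad w=v+2\lambda\tau,\qquad 2K=\tau-(1-\lambda)^2\tau^2,\qquad w^2Q_{11}>K.$$

Suppose that the transfer property holds for infinitely many $m$. Below, $m\to\infty$ through these values.

*Step 1: reduction to one row.* Let $\delta_1$ be an estimator of the first row θ that uses only the first row of $X$ and has finite risk. Estimate the other rows by their observed values. Since the rows are independent, $\Delta_{Q,W_\lambda}$ equals

$$\Delta_1(\theta)=Q_{11}\big(mw-E_{\theta,w}\|\delta_1-\theta\|^2\big).$$

Integrate (1.4) against a finitely supported prior $\pi_1$ for θ and independent centered normal priors for the other rows. The quantity $\mathcal B$ factorizes over the rows. Letting the variances of the normal priors tend to infinity and using (3.1), we obtain

$$v^{m/2}\int e^{\Delta_1}\,d\pi_1\le\mathcal B(\pi_1),$$

where the right side refers to the one-row problem. By Lemma 2.1, that problem has an estimator $\delta^*$ whose gain satisfies

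$$G(\theta)\ge v^{m/2}e^{\Delta_1(\theta)}\quad\text{for all }\theta. \tag{3.2}$$

*Step 2: the prior and the estimator.* Fix $a\ge3$. Put $\rho=a^5$ and $r=\frac12\log\{\rho/(a+w)\}$, so that

$$0<r<\tfrac12\log\{1+\rho/(a+w)\}.$$

By Shannon's theorem for the Gaussian channel ([1], Theorem 9.1.1), there are $L=\lceil e^{mr}\rceil$ codewords in $\mathbb R^m$, each of squared norm at most $m\rho$, and a decoder $\hat c$ with the following property. If $c$ is a uniformly chosen codeword, observed with independent $N(0,(a+w)I_m)$ noise, then $\Pr(\hat c\ne c)\to0$.

Let $\theta=c+\xi$, where $\xi\sim N(0,aI_m)$ is independent of $c$, and take

$$\delta_1(x)=\hat c(x)+\frac a{a+w}\big(x-\hat c(x)\big).$$

With $c$ in place of $\hat c$, the Bayes squared error under noise variance $w$ would be $maw/(a+w)$. Since $E\|\hat c-c\|^2\le4m\rho\Pr(\hat c\ne c)=o(m)$, (3.2) gives

$$\Lambda:=\frac2mE\log\frac{G(\theta)}{v^{m/2}}\ge\frac{2Q_{11}w^2}{a+w}-o(1). \tag{3.3}$$

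Write $\mathcal H$ for differential entropy. The codeword can be decoded from θ by adding independent noise of variance $w$. Fano's inequality therefore gives

$$\frac2m\mathcal H(\theta)\ge2r+\log(2\pi ea)-o(1). \tag{3.4}$$

*Step 3: entropy bounds.* Given $(c,\xi)$, let $Z$ have the density

$$z\mapsto\phi(z-\theta)\,e^{-s\|\delta^*(z)-\theta\|^2/2}/G(\theta).$$

Then $-\log G(\theta)$ is the sum of $\frac s2E[\|\delta^*(Z)-\theta\|^2\mid\theta]$ and the Kullback–Leibler divergence of this density from $N(\theta,I_m)$. Both terms are integrable by (3.3). Hence the second moments and entropies below are finite.

Define $\eta,D,\kappa,\sigma$ by

$$\mathcal H(Z\mid\theta)=\frac m2\log(2\pi e\eta),\qquad mD=E\|\delta^*(Z)-\theta\|^2,$$

$$ma\kappa=E\langle Z-c,\xi\rangle,\qquad m\sigma=E\|Z-c-\kappa\xi\|^2.$$

By orthogonality, $E\|Z-\theta\|^2/m=a(\kappa-1)^2+\sigma$ and $u:=E\|Z-c\|^2/m=a\kappa^2+\sigma$. Taking the expectation of the logarithm of the density of $Z$, we find

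$$\Lambda=\log(\eta/v)+1-a(\kappa-1)^2-\sigma-sD. \tag{3.5}$$

We bound η in three ways. Each uses the fact that the normal distribution maximizes entropy for a given second moment. First,

$$\mathcal H(Z\mid\theta)=\mathcal H(Z\mid c,\xi)\le\mathcal H(Z-c-\kappa\xi).$$

Next, $\mathcal H(Z\mid\theta)=\mathcal H(Z)+\mathcal H(\theta\mid Z)-\mathcal H(\theta)$, and $\mathcal H(\theta\mid Z)\le\frac m2\log(2\pi eD)$. The entropy $\mathcal H(Z)$ is at most $\log L+\frac m2\log(2\pi eu)$. It is also at most $\frac m2\log\{2\pi e(\sqrt\rho+\sqrt u)^2\}$. With (3.4), these facts give

$$\begin{aligned}
\log\eta&\le\log\sigma,\\
\log\eta&\le\log D+\log(u/a)+o(1)\le\log D+u/a-1+o(1),\\
\log\eta&\le\log D+\log(1+w/a)+2\log\big(1+\sqrt{u/\rho}\big)+o(1)\\
&\le\log D+w/a+a^{-2}(1+u/a)+o(1).
\end{aligned}$$

The $o(1)$ terms depend only on the code.

*Step 4: conclusion.* Average the three bounds with weights $v$, $\lambda\tau$ and $(1-\lambda)\tau$, and put $\beta=\lambda\tau+a^{-2}$. Substitute the result in (3.5), using $\tau\log(D/v)\le sD-\tau$ and $u/a=\kappa^2+\sigma/a$. This gives

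$$\Lambda\le\Big[v\log\frac\sigma v+v-\Big(1-\frac\beta a\Big)\sigma\Big]+\big[\beta(\kappa^2-1)-a(\kappa-1)^2\big]+\frac{(1-\lambda)\tau w}a+\frac2{a^2}+o(1).$$

The first bracket is at most $-v\log(1-\beta/a)$, and the second is at most $\beta^2/(a-\beta)$. Combine this with (3.3), let $m\to\infty$, multiply by $a$, and let $a\to\infty$. We obtain

$$2w^2Q_{11}\le\lambda\tau v+\lambda^2\tau^2+(1-\lambda)\tau w=\tau-(1-\lambda)^2\tau^2=2K,$$

a contradiction. ∎

For fixed $m$ and $\lambda<1$, we do not determine the best weight. Theorems 2.2 and 3.1 bound it from the two sides.

## 4. IMPROVED ESTIMATION OF THE MEAN MATRIX UNDER THE LOSS FUNCTION (1.2)

The balanced problem reduces exactly to the previous one. Put

$$V_\omega=\big(V^{-1}+2\omega(1-\omega)\Gamma^{-1}\big)^{-1},\qquad \Gamma_\omega=(1-\omega)^{-2}\Gamma.$$

**THEOREM 4.1.** *Let $G$ and $G_0$ denote gains under the loss function (1.2), and compute $C,T,W_\lambda,K_\lambda,Q_\lambda$ from $V_\omega$ and $\Gamma_\omega$. Then Theorems 2.2, 3.1 and 3.2 and Corollary 2.1 hold for (1.2).*

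*Proof.* The map $\delta\mapsto\delta_\omega=X+(1-\omega)(\delta-X)$ is a bijection of the set of estimators and fixes $X$. In the norm with weight $\Gamma^{-1}$,

$$\omega\|\delta_\omega-X\|^2+(1-\omega)\|\delta_\omega-\Theta\|^2=\omega(1-\omega)\|X-\Theta\|^2+(1-\omega)^2\|\delta-\Theta\|^2.$$

Absorb the first term on the right into the normal density. The gain of $\delta_\omega$ under (1.2) then equals $(|V_\omega|/|V|)^{m/2}$ times the gain of δ under (1.1) with $V_\omega$ and $\Gamma_\omega$. This constant affects neither the ratio $G/G_0$, nor minimaxity, nor admissibility. ∎

If $\Gamma=tQ^{-1}$ and $t\to\infty$, then $t/k$ times the loss (1.2) tends to the balanced quadratic loss of [17]. In this limit $W_\lambda\to V$ and $tK_\lambda\to(1-\omega)^2VQV$, in agreement with the factor $(1-\omega)^2$ in Theorems 2.1 and 2.3 of that paper.

## 5. A COMPARISON OF THE BOUNDS

Take $V=I_p$, $\Gamma=\gamma I_p$ and the loss function (1.1). Each $K_\lambda$ is then a multiple of $I_p$, with the following coefficients.

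| γ | $K_0$ | $K_{1/2}$ | $K_1$ |
|---|---|---|---|
| 10 | 0.069 | 0.080 | 0.083 |
| 1 | 0.111 | 0.278 | 0.333 |
| 0.1 | 0.023 | 0.363 | 0.476 |
| limit at 0 | 0 | 0.375 | 0.500 |

Suppose that the quadratic risk of $\delta=X+h(X)$ is known in the observed model. The argument behind (1.3) can be applied to the smoothed and damped estimator $X+CP_Th(X)$. This is the case $\lambda=0$, $W=V$ of our construction, and it gives the weight $K_0$. Theorem 2.2 gives $K_{1/2}$, which is larger by the factor $1+3/(2\gamma)$. By Theorem 3.2, no larger factor is valid for all $m$.

For the Efron–Morris estimator, let $\Theta=t\Theta_0$ with $\Theta_0$ of rank $p$, and let $t\to\infty$. The ratio of the exponents in (2.6) for $\lambda=1$ and $\lambda=0$ tends to $1+2/\gamma$. As $\gamma\to0$ with Θ of rank $p$ fixed, the exponent tends to zero for $\lambda=0$ and to a positive limit for every $\lambda>0$. At $\Theta=0$, on the other hand, the exponent is largest for $\lambda=0$. These comparisons concern the guaranteed gains and not the exact risks.
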